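# Second-order conditions for smooth local optimality in nonlinear two-step descriptor systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study quasisingular controls of nonlinear, time-varying two-step descriptor systems with a fixed or unknown switching point. The reference process is smooth on each step, the constraints admit a Slater direction, and local optimality refers to $C^m$-neighbourhoods. Under a rank condition that allows any index, the second variation of a minimizer is nonnegative on the tangent cone. When the data, the process and the adjoint function are analytic, strict positivity on nonzero smooth directions is sufficient. It gives growth of every order $p>2$, with $m$ depending on $p$. This sufficient condition needs no coercivity and no index assumption. If a control constraint is active throughout a step, it needs a nondegeneracy condition on the Jacobi equation. When all these assumptions hold, strict positivity is equivalent to the growth property. Examples show that analyticity, nondegeneracy and the rank condition cannot be omitted, and that $m$ must depend on the system.

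**Keywords:** step descriptor systems; quasisingular controls; second-order conditions; singular differential operators

**Mathematics Subject Classification:** 49K15, 34A09, 34A38

## 1. Introduction

Many controlled processes pass through stages, each with its own equations, and each stage starts from data produced by the preceding one. When the equations include algebraic relations, the model is a step descriptor system. We consider two steps,

$$
\begin{cases}
E_i\dot x_i=f_i(t,x_i,u_i),\quad t\in[t_{i-1},t_i],\quad i=1,2,\\
x_1(t_0)=g_1(v_1),\quad x_2(t_1)=g_2(x_1(t_1),v_2),
\end{cases}
$$

where the constant matrices $E_i$ may be singular, the $u_i$ are controls and the $v_i$ are parameters.

For step systems of ordinary differential equations, Ismailov and Mansimov [9] obtained second-order necessary conditions for quasisingular controls, that is, controls whose first variation vanishes. Wang, Liu and Wang [16] treated descriptor systems by means of the Drazin inverse. Their second-order theorem concerns linear time-invariant steps and a fixed switching point. They left time-varying and nonlinear steps open, and noted that the theorem does not apply when $t_1$ is unknown.

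For one-step descriptor systems, first-order conditions are available in considerable generality [7,11,12]. Martens [14] proved second-order sufficient conditions for Hessenberg systems under coercivity assumptions. For ordinary differential equations, sufficient conditions typically use a strengthened Legendre condition [1,5] or coercivity after a Goh transformation [2]. These assumptions are restrictive for descriptor systems. A state of a higher-index system contains derivatives of the control, and the second variation need not control them.

The purpose of this paper is to show that, for analytic problems and smooth neighbourhoods, strict positivity can replace coercivity. Let $Q$ be the second variation at a quasisingular process that is smooth on each step, and let $K$ be the cone of smooth tangent directions. Assuming a Slater direction, we prove the following (Theorem 4.1).

- Under a rank condition, which allows nonlinear steps of any index, local optimality implies $Q\ge0$ on $K$.
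- Suppose that the data, the process and the adjoint function are analytic. If a control constraint is active throughout a step, assume also a nondegeneracy condition. Then $Q>0$ on $K\setminus\{0\}$ implies growth of every order $p>2$, each in a suitable $C^m$-neighbourhood. The rank condition is not needed here.
- Under all these assumptions, that growth is equivalent to $Q>0$ on $K\setminus\{0\}$.

The first statement addresses the continuous-time questions left in [16]. To our knowledge, the other two are new even for ordinary differential equations, since they allow singular controls of any order and Legendre forms of variable rank. The results of [1,2,5,14] give optimality in larger neighbourhoods under their stronger hypotheses. Such a conclusion is false under ours (Remark 4.2).

Several tools come from earlier work. Absorbing cubic terms into a weak quadratic form by interpolation is an idea of Beauchard and Marbach in controllability theory [3,4]. We also use Malgrange's theorem on singular differential equations [13], the algebraic treatment of time-varying systems [8], and geometric reduction [15]. The main new step is Lemma 4.1, which turns strict positivity on a cone into a quantitative estimate.

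Section 2 contains the preliminaries. Section 3 constructs admissible variations and multipliers. The second-order conditions are proved in Section 4 and extended to an unknown switching point in Section 5. Section 6 concludes.

## 2. Preliminaries

Functions are defined on $[0,1]$ unless stated otherwise, and $\|\cdot\|_k$ is the $C^k$ norm. Smooth means $C^\infty$. Analytic means real analytic on a neighbourhood of the set concerned. The positive constants $c,C$ may change from line to line. We use the interpolation inequality

$$
\|h\|_j\le C\|h\|_0^{1-j/m}\|h\|_m^{j/m},\qquad 0\le j\le m. \tag{2.1}
$$

**Lemma 2.1.** Let $\Psi\ge0$ be positively homogeneous of degree $\kappa>0$ on a cone in $C^{m_0}$. Suppose that, for some $N\ge\kappa$, we have $\Psi(h)\ge c\|h\|_0^N$ whenever $\|h\|_{m_0}=1$. Then for every $k$ and $p>\kappa$ there are $m\ge k$ and $c'>0$ such that $\Psi(h)\ge c'\|h\|_k^p$ for all $h$ in the cone with $\|h\|_m\le1$.

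*Proof.* Let $0<\|h\|_m\le1$ with $m>\max(k,m_0)$. Homogeneity and (2.1) give

$$
\Psi(h)\ge c\|h\|_0^N\|h\|_{m_0}^{\kappa-N}\ge c\|h\|_0^{\kappa+(N-\kappa)m_0/m},\qquad \|h\|_0\ge c\|h\|_k^{m/(m-k)}.
$$

The resulting exponent of $\|h\|_k$ tends to $\kappa$ as $m\to\infty$. ∎

Let $\mathcal D$ be the ring of scalar differential operators whose coefficients are quotients of analytic functions on $[0,1]$. It admits Euclidean division on both sides. Hence finitely many nonzero elements have a nonzero common left multiple. Moreover, every matrix $T$ over $\mathcal D$ can be written as

$$
T=U\begin{pmatrix}\operatorname{diag}(L_1,\dots,L_r)&0\\0&0\end{pmatrix}V,\qquad L_i\ne0, \tag{2.2}
$$

with $U,V$ invertible over $\mathcal D$ [10, Chapter 3]. We write $T^*$ for the formal adjoint.

A smooth function is *flat* at a point if its Taylor series there is zero. We need the following case of Malgrange's theorem [13, Theorem 7.1]: *if $A$ is a smooth matrix function near $0$, $\kappa\ge1$ is an integer and $g$ is flat at $0$, then $s^\kappa y'=Ay+g$ has a smooth solution near $0$ that is flat at $0$.*

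**Lemma 2.2.** Let $T$ be a matrix differential operator of order $d$ with analytic coefficients. Let $Bh$ be a linear function of $(h(0),h(1))$. For every $k$ there are $\ell\ge k$ and $C$ such that

$$
\inf\{\|h-e\|_k:\ e\in C^\infty,\ Te=0,\ Be=0\}\le C(\|Th\|_\ell+|Bh|),\qquad h\in C^{\ell+d}.
$$

*Proof.* We use the fact that a continuous linear map between Fréchet spaces has closed range if its range has finite codimension.

Let $\Sigma$ be a finite set containing $0$, $1$, the poles of all coefficients of $U^{\pm1},V^{\pm1},L_i$, and the zeros of the leading coefficients of the $L_i$. All these operators preserve the space $\mathcal F$ of functions flat on $\Sigma$.

Let $g\in\mathcal F$. Between two consecutive points of $\Sigma$, Malgrange's theorem gives a solution of $L_iy=g$ flat at the left end, and another flat at the right end. They can be matched at the midpoint if $g$ satisfies finitely many linear conditions. So $L_i\mathcal F$ has finite codimension in $\mathcal F$.

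Let $Y$ be the closure of $T(C^\infty)$ in $C^\infty$. On formal power series at a point, $T$ is the transpose of a linear map on polynomials. Its range is therefore an annihilator, and is closed under coefficientwise convergence. By Borel's theorem,

$$
Y=T(C^\infty)+(Y\cap\mathcal F).
$$

For $g\in Y$, all components of $U^{-1}g$ after the first $r$ vanish off $\Sigma$. Thus $Y\cap\mathcal F\subset U(\mathcal F^r\times0)$, and $T\mathcal F$ has finite codimension in this last space. It follows that $T(C^\infty)$ has finite codimension in $Y$.

Consequently $(T,B)$ has closed range. The open mapping theorem gives the estimate for smooth $h$, and density gives it in general. ∎

**Lemma 2.3.** Let $T$ be a matrix differential operator with analytic coefficients, acting on pairs $z=(h,\omega)$. At least one of the following holds.

(a) Every open subinterval contains the compact support of a smooth solution of $Tz=0$ with $h\ne0$.

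(b) There are a scalar operator $L\ne0$ and a matrix operator $Y$, both with analytic coefficients, such that $Lh=YTz$ for all smooth $z$.

*Proof.* Let $Pz=h$, and write $PV^{-1}=(P',P'')$, where $P'$ has $r$ columns.

If $P''\ne0$, every open subinterval supports a test function $\chi$, vanishing near the poles, with $P''\chi\ne0$. Then $z=V^{-1}(0,\chi)$ gives (a).

If $P''=0$, choose $L\ne0$ with $LP'_{ij}\in\mathcal DL_j$ for all $i,j$. By (2.2), $LP=YT$ for some $Y$ over $\mathcal D$. Multiplying on the left by an analytic function clears the denominators. ∎

We now state the control problem:

$$
\min J=\sum_{i=1}^2\varphi_i(x_i(t_i))+\sum_{i=1}^2\int_{t_{i-1}}^{t_i}f_i^0(t,x_i,u_i)\,dt, \tag{2.3}
$$

subject to

$$
\begin{cases}
E_i\dot x_i=f_i(t,x_i,u_i),\quad u_i(t)\in U_i,\quad v_i\in V_i,\quad i=1,2,\\
D_1\big(x_1(t_0)-g_1(v_1)\big)=0,\quad D_2\big(x_2(t_1)-g_2(x_1(t_1),v_2)\big)=0.
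\end{cases} \tag{2.4}
$$

All data are smooth, and $U_i,V_i$ are described by finitely many smooth inequalities. The constant matrices $D_i$ select the prescribed initial components. The problem in [16] has $D_i=I$, while the solution formula used there prescribes only the dynamic components. Both choices are allowed here.

Map each step affinely onto $[0,1]$ and put $w=(x_1,u_1,x_2,u_2,v_1,v_2)$, with $\dot v_i=0$. The problem takes the form

$$
(P)\quad
\begin{cases}
\min J(w)=\varphi(w(0),w(1))+\displaystyle\int_0^1f^0(s,w)\,ds,\\[1mm]
G(w):=\big(E\dot w-f(s,w),\ b(w(0),w(1))\big)=0,\\
q_j(s,w(s))\le0,\quad s\in\Omega_j,\quad j=1,\dots,l.
\end{cases}
$$

Here $E$ is a constant rectangular matrix. We take $\Omega_j=[0,1]$ for a control constraint and $\Omega_j=\{0\}$ for a parameter constraint. All results are proved for $(P)$, so they hold for any finite number of steps. A process $w\in C^1$ satisfying the constraints is *admissible*.

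Fix a smooth admissible process $w^0$. Derivatives without arguments are evaluated along it. We introduce the notation

$$
\begin{gathered}
G'(w^0)h=(Rh,Bh),\qquad Rh=E\dot h-f_wh,\qquad \mathcal N=\{h\in C^\infty:Rh=0,\ Bh=0\},\\
a_j(s)=\partial_wq_j(s,w^0(s)),\qquad \Gamma_j=\{s\in\Omega_j:q_j(s,w^0(s))=0\},\\
K=\{h\in\mathcal N:\ a_jh\le0\text{ on }\Gamma_j\text{ for all }j\},\qquad H=\psi\cdot f-f^0.
\end{gathered}
$$

**Definition 2.1.** The process $w^0$ is a *smooth local minimizer* if, for some $m$ and $\rho>0$, we have $J(w)\ge J(w^0)$ for all smooth admissible $w$ with $\|w-w^0\|_m\le\rho$. It has *almost quadratic growth* if, for every $k$ and $p>2$, there are $m\ge k$ and $c,\rho>0$ such that

$$
J(w)-J(w^0)\ge c\|w-w^0\|_k^p \tag{2.5}
$$

for all admissible $w\in C^m$ with $\|w-w^0\|_m\le\rho$.

A smooth process that is a weak or strong local minimizer is also a smooth local minimizer.

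**Definition 2.2.** The process $w^0$ is *quasisingular* if $J'(w^0)h=0$ for all $h\in K$. A *multiplier* is a functional

$$
\Lambda(r,\beta)=\int_0^1\psi\cdot r\,ds+\sum_{e=0}^1\sum_{j=0}^{\nu}\lambda_j^e\cdot r^{(j)}(e)+\gamma\cdot\beta, \tag{2.6}
$$

with $\psi$ smooth, such that $\mathcal L=J+\Lambda\circ G$ satisfies $\mathcal L'(w^0)=0$.

A multiplier satisfies $E^T\dot\psi=-H_w^T$, and its existence implies that $w^0$ is quasisingular.

## 3. First-order necessary conditions

We use two assumptions.

**($\mathcal H_1$)** There is $\hat h\in\mathcal N$ with $a_j\hat h<0$ on $\Gamma_j$ for every $j$.

**($\mathcal H_2$)** There is a smooth map $\Phi(s,w)$, defined near the graph of $w^0$ and vanishing on it, such that $\Theta(s)=\Phi_w(s,w^0(s))$ has full row rank and:

(a) on $M=\{\Phi=0\}$, the matrix $\Xi=\binom{E}{\Phi_w}$ has constant rank and its range contains $\binom{f}{-\Phi_s}$;

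(b) $\Theta=SR$ for a linear differential operator $S$ with smooth coefficients;

(c) $B$ maps $\ker R$ onto the target space of $b$.

Thus $\Phi$ lists the explicit and hidden algebraic constraints. The order of $S$ is unrestricted.

**Remark 3.1.** For a Hessenberg system of any index, (a) and (b) hold with $\Phi$ consisting of the algebraic equation and its hidden constraints.

They also hold for every system $E\dot w=Aw+g(s)$ with constant $A$. The spaces $\mathcal V_0=\mathbb R^{\dim w}$, $\mathcal V_{k+1}=A^{-1}(E\mathcal V_k)$ decrease to a space $\mathcal V$ with $A\mathcal V\subset E\mathcal V$. Suppose $\mathcal V_k=\ker\Theta_k$ with $\Theta_k=S_kR$. Then $\mathcal V_{k+1}$ is cut out by the rows $y^TA$ for which $y^TE=z^T\Theta_k$ with some $z$, and these rows equal $(z^T\frac d{ds}S_k-y^T)R$. So we may take $\Phi=\Theta(w-w^0(s))$ with $\ker\Theta=\mathcal V$.

If the pencils of the two steps are regular and the $D_i$ select their dynamic components, (c) holds too. In that case ($\mathcal H_1$) holds whenever $U_i,V_i$ are given by convex inequalities with Slater points.

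**Lemma 3.1.** Assume ($\mathcal H_2$), and let $h^1,h^2\in\mathcal N$. There is a family $w(\varepsilon_1,\varepsilon_2)$, jointly smooth in $s$ and the small parameters, such that $G(w)=0$, $w(0,0)=w^0$ and $\partial_{\varepsilon_i}w(0,0)=h^i$.

*Proof.* Let $\Xi^+$ be the Moore–Penrose inverse. On $M$ define

$$
\Pi=I-\Xi^+\Xi,\qquad X=\Xi^+\binom{f}{-\Phi_s}+\Pi\dot w^0(s),
$$

and extend both smoothly off $M$. On $M$ we have $EX=f$ and $\Phi_s+\Phi_wX=0$. Also $X(s,w^0)=\dot w^0$. Differentiating the two identities along $M$ gives

$$
\Xi X_w\xi=\binom{f_w\xi}{-\dot\Theta\xi},\qquad \xi\in\ker\Theta(s). \tag{3.1}
$$

If $Rh=0$, then $\Theta h=0$ by (b). By (3.1), $\eta=\dot h-X_wh$ then satisfies $\Xi\eta=0$, that is, $\Pi\eta=\eta$.

By (c), choose $h^3,\dots,h^d\in\ker R$ whose images under $B$ form a basis. Let $\eta^i=\dot h^i-X_wh^i$, and solve

$$
\dot w=X(s,w)+\Pi(s,w)\sum_{i=1}^d\varepsilon_i\eta^i(s).
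$$

Choose the initial point smoothly in $\{\Phi(0,\cdot)=0\}$, equal to $w^0(0)$ at $\varepsilon=0$ and with derivatives $h^i(0)$ there. The solution stays in $M$, so $E\dot w=f(s,w)$. Uniqueness for the variational equation gives $\partial_{\varepsilon_i}w=h^i$ at $\varepsilon=0$.

The implicit function theorem now solves $b=0$ for $\varepsilon_3,\dots,\varepsilon_d$. Their first derivatives with respect to $\varepsilon_1,\varepsilon_2$ vanish at zero because $Bh^1=Bh^2=0$. ∎

**Theorem 3.1.** Assume ($\mathcal H_1$) and ($\mathcal H_2$).

(i) If $w^0$ is a smooth local minimizer, then $J'(w^0)h\ge0$ on $K$.

(ii) If $w^0$ is quasisingular, it has a multiplier. The function $\psi$ can be chosen analytic if $f,f^0,w^0,\Phi$ and the coefficients of $S$ are analytic.

*Proof.* (i) Let $h\in K$ and $\sigma>0$. Lemma 3.1 gives solutions of $G=0$ of the form

$$
w_\varepsilon=w^0+\varepsilon(h+\sigma\hat h)+O(\varepsilon^2), \tag{3.2}
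$$

with the remainder taken in any $C^k$. Since $a_j(h+\sigma\hat h)<0$ on the compact set $\Gamma_j$, they are admissible for small $\varepsilon>0$. Differentiate the cost at $\varepsilon=0$ and let $\sigma\to0$.

(ii) By ($\mathcal H_1$), $K-K=\mathcal N$, so $J'(w^0)$ vanishes on $\mathcal N$. Hence, for some $\gamma$, the functional

$$
\mathcal I(h)=J'(w^0)h+\gamma\cdot Bh=e_0\cdot h(0)+e_1\cdot h(1)+\int_0^1f^0_wh\,ds
$$

vanishes on $\ker R$. Along $w^0$, put $A=\Xi^+\binom{f_w}{-\dot\Theta}$ and $Tr=\Xi^+\binom{r}{(Sr)'}$. Every smooth $h$ satisfies

$$
\dot h=Ah+\Pi\dot h+TRh. \tag{3.3}
$$

By (3.1), both $EA-f_w$ and $\dot\Theta+\Theta A$ vanish on $\ker\Theta$. Suppose that $\dot h=Ah+\Pi\eta$ and $\Theta(0)h(0)=0$. Then $\Theta h$ solves a homogeneous linear differential equation with zero initial value. Hence $\Theta h=0$, and therefore $Rh=0$.

Let $-\dot y=A^Ty+(f_w^0)^T$ with $y(1)=e_1$. Then, for all $h$,

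$$
\mathcal I(h)=(e_0+y(0))\cdot h(0)+\int_0^1y\cdot(\dot h-Ah)\,ds.
$$

Testing with the solutions just described gives $\Pi y=0$ and $e_0+y(0)=\Theta(0)^T\zeta$ for some $\zeta$. By (3.3),

$$
\mathcal I(h)=\zeta\cdot(SRh)(0)+\int_0^1y\cdot TRh\,ds.
$$

Integration by parts yields (2.6) with $\psi=-T^*y$. For analytic data, $\Xi^+$ and $y$ are analytic, and so is $\psi$. ∎

**Remark 3.2.** The endpoint terms in (2.6) are needed. For a step $0=x_2$ with cost $x_2(t_2)$, the terminal condition in [16, Theorem 3.1] reads $0=-1$. The multiplier is a point mass.

## 4. Generalized second-order necessary and sufficient conditions

Fix a multiplier and put $W=-H_{ww}$. The second variation is

$$
Q(h)=\mathcal L''(w^0)[h,h]=\int_0^1h^TWh\,ds+Q_\partial(h), \tag{4.1}
$$

where

$$
Q_\partial(h)=(\varphi+\gamma\cdot b)''[(h(0),h(1))]^2-\sum_{e,j}\lambda_j^e\cdot\big(f_{ww}[h,h]\big)^{(j)}(e).
$$

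We write $Q(h,\xi)$ for the associated symmetric bilinear form. It is continuous on $C^{k_0}$, where $k_0=\nu+1$, and

$$
\mathcal L(w^0+h)=J(w^0)+\tfrac12Q(h)+O(\|h\|_{k_0}^3). \tag{4.2}
$$

The sufficient condition uses two further assumptions.

**($\mathcal H_3$)** The functions $f,f^0,q_j,w^0$ and $\psi$ are analytic.

Each $\Gamma_j$ is then finite or equal to $[0,1]$. Let $\mathcal J=\{j:\Gamma_j=[0,1]\}$. For $F\subset\mathcal J$, put $R_Fh=(Rh,(a_jh)_{j\in F})$ and consider the Jacobi equation

$$
R_Fh=0,\qquad Wh=R_F^*\omega. \tag{4.3}
$$

**($\mathcal H_4$)** There is an open interval $I_*\subset(0,1)$ such that, for every proper subset $F$ of $\mathcal J$, every smooth solution $(h,\omega)$ of (4.3) with compact support in $I_*$ has $h=0$.

This assumption is void if $\mathcal J=\emptyset$. A compactly supported solution of (4.3) satisfies $\int h^TWh\,ds=0$. So ($\mathcal H_4$) also holds if this integral is positive for all nonzero $h\in\ker R$ supported in one fixed interval, however short.

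**Lemma 4.1.** Assume ($\mathcal H_3$) and ($\mathcal H_4$), and let $Q>0$ on $K\setminus\{0\}$. For every $k$ and $p>2$ there are $m_1\ge k$ and $c>0$ such that

$$
Q(h)\ge c\|h\|_k^p\qquad\text{for all }h\in K\text{ with }\|h\|_{m_1}\le1. \tag{4.4}
$$

*Proof.* The idea is to find one scalar operator $L$ such that $Lh$ is small whenever $Q(h)$ is small, whichever constraints are nearly active for $h$.

*Step 1. Construction of $L$.* Alternative (a) of Lemma 2.3 fails for each system (4.3). For $F\ne\mathcal J$ this is ($\mathcal H_4$). For $F=\mathcal J$, take an interval avoiding the finite sets $\Gamma_j$. A solution supported there has $h\in K$ and $Q(h)=0$, so $h=0$.

Passing to a common left multiple and clearing denominators, we obtain one scalar operator $L\ne0$ such that, for every $F\subset\mathcal J$,

$$
Lh=Y_FR_Fh+Z_F(Wh-R_F^*\omega)
$$

identically in $(h,\omega)$. All coefficients are analytic. Taking $h=0$ gives $Z_FR_F^*=0$. Hence

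$$
R_FZ_F^*=0,\qquad Lh=\sum_{j\in F}Y_{F,j}(a_jh)+Z_FWh\quad\text{if }Rh=0. \tag{4.5}
$$

Let $d$ bound the orders of all these operators.

*Step 2. A pointwise estimate.* We claim that, for some $\alpha\in(0,1]$,

$$
\|Lh\|_0\le CQ(h)^\alpha\qquad\text{for }h\in K,\ \|h\|_{d+1}\le1. \tag{4.6}
$$

The functions $y_j=-a_jh$, $j\in\mathcal J$, are nonnegative. They and $Lh$ have a Lipschitz constant $C_0\ge1$ independent of $h$.

Let $I_0\subset(0,1)$ be a closed interval of small length $\tau_0$ that avoids the finite sets $\Gamma_j$. Start with $I=I_0$, $\tau=\tau_0$ and $F=\mathcal J$. Suppose that some $y_j$ with $j\in F$ exceeds $\tau^{d+1}$ at a point of $I$. Then remove $j$ from $F$, and replace $I$ by a subinterval containing that point, of length $\tau'=\tau^{d+1}/(2C_0)$. On the new interval, $y_j\ge\tau'$.

After at most $|\mathcal J|$ such replacements, we have a set $F$ and an interval $I\subset I_0$ of length $\tau\ge c\tau_0^{(d+1)^{|\mathcal J|}}$ on which

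$$
0\le y_j\le\tau^{d+1}\quad(j\in F),\qquad y_j\ge\tau\quad(j\in\mathcal J\setminus F). \tag{4.7}
$$

Choose a smooth $\chi\ge0$ supported in $I$, with $\int\chi=1$ and $|\chi^{(i)}|\le C_i\tau^{-i-1}$. For a constant unit vector $e$, put $\xi=Z_F^*(\chi e)$. By (4.5), $\xi\in\mathcal N$ and $a_j\xi=0$ for $j\in F$. Moreover,

$$
\|\xi\|_0\le C\tau^{-d-1},\qquad |Q(\xi)|\le C\tau^{-2d-1}.
$$

Let $\sigma=c\tau^{2d+2}$ with $c$ small. By (4.7), both $h+\sigma\xi$ and $h-\sigma\xi$ belong to $K$. Since $Q\ge0$ on $K$,

$$
|Q(h,\xi)|\le\frac{Q(h)}{2\sigma}+\frac\sigma2Q(\xi)\le C\big(Q(h)\tau^{-2d-2}+\tau\big).
$$

The endpoint part of $Q(h,\xi)$ is zero. Therefore (4.5) gives

$$
\int\chi\,e\cdot Lh\,ds=-\sum_{j\in F}\int Y_{F,j}^*(\chi e)\,y_j\,ds+Q(h,\xi).
$$

The sum is $O(\tau^{-d}\tau^{d+1})=O(\tau)$ by (4.7).

Every point of $[0,1]$ lies within $C\tau_0$ of an interval $I_0$ of the above kind, and $Lh$ is Lipschitz. Thus, for a fixed $N$ and all small $\tau_0$,

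$$
\|Lh\|_0\le C\big(\tau_0+Q(h)\tau_0^{-N}\big).
$$

If $Q(h)$ is small and positive, take $\tau_0=Q(h)^{1/(N+1)}$. If $Q(h)=0$ or $Q(h)$ is bounded away from zero, (4.6) is immediate. This proves the claim.

*Step 3. Compactness.* The space of smooth solutions of $Le=0$ is finite-dimensional. Indeed, such a solution is determined by its Cauchy data at one point of each interval between the zeros of the leading coefficient. Lemma 2.2 gives $\ell\ge k_0$ such that the $C^{k_0}$-distance from $h$ to this space is at most $C\|Lh\|_\ell$. We claim that

$$
\|h\|_{k_0}\le C\big(\|Lh\|_\ell+Q(h)^{1/2}\big),\qquad h\in K. \tag{4.8}
$$

Otherwise there are $h_n\in K$ with $\|h_n\|_{k_0}=1$, $\|Lh_n\|_\ell\to0$ and $Q(h_n)\to0$. A subsequence converges in $C^{k_0}$ to a smooth solution $e$ of $Le=0$. Then $e\in K$, $e\ne0$ and $Q(e)=0$, a contradiction.

Finally, let $h\in K$ with $\|h\|_{2\ell+d}=1$. By (2.1) and (4.6),

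$$
\|Lh\|_\ell\le C\|Lh\|_0^{1/2}\le CQ(h)^{\alpha/2}.
$$

Since $Q(h)$ is bounded, (4.8) gives $Q(h)\ge c\|h\|_0^{2/\alpha}$. Lemma 2.1 with $\kappa=2$ completes the proof. ∎

The next estimate does not require $w$ to solve the equations. We put $\|(r,\beta)\|_\ell=\|r\|_\ell+|\beta|$.

**Lemma 4.2.** Assume ($\mathcal H_1$) and the hypotheses of Lemma 4.1. Let $k\ge k_0$ and $2<p<3$. There are $\ell\ge k$ and $c,C>0$ such that

$$
\mathcal L(w)-J(w^0)\ge c\|h\|_k^p-C\|G(w)\|_\ell\|h\|_{\ell+1}-C\|h\|_{\ell+1}^3 \tag{4.9}
$$

whenever $w=w^0+h$ satisfies the inequality constraints and $\|h\|_{\ell+1}$ is small enough.

*Proof.* We may assume $h\ne0$. Take $m_1$ from Lemma 4.1. Then take $\ell\ge m_1$ from Lemma 2.2, applied to $(R,B)$ and the norm $\|\cdot\|_{m_1}$. Put

$$
\delta=\|G(w)\|_\ell+\|h\|_\ell^2\le C\|h\|_{\ell+1}.
$$

Taylor's formula gives $\|(Rh,Bh)\|_\ell\le C\delta$. So there is $h'\in\mathcal N$ with $\|h-h'\|_{m_1}\le C\delta$.

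On $\Gamma_j$, the inequality $q_j(s,w)\le0$ gives $a_jh\le C\|h\|_0^2$, and hence $a_jh'\le C\delta$. For a large fixed $C'$, the function $\bar h=h'+C'\delta\hat h$ therefore belongs to $K$. It satisfies $\|h-\bar h\|_{m_1}\le C\delta$, and $\|\bar h\|_{m_1}\le1$ if $\|h\|_{\ell+1}$ is small. By (4.4),

$$
Q(h)\ge Q(\bar h)-C\delta\|h\|_{\ell+1}\ge c\|h\|_k^p-C\delta^p-C\delta\|h\|_{\ell+1}.
$$

Since $\delta^p\le\delta^2\le C\delta\|h\|_{\ell+1}$, (4.9) follows from (4.2). ∎

We can now prove the main result.

**Theorem 4.1.** Let $w^0$ be a smooth admissible process satisfying ($\mathcal H_1$), and let $Q$ be the second variation for a multiplier (2.6). Under ($\mathcal H_2$), such a multiplier exists for every quasisingular $w^0$.

(i) Assume ($\mathcal H_2$). If $w^0$ is a smooth local minimizer, then $Q\ge0$ on $K$.

(ii) Assume ($\mathcal H_3$) and ($\mathcal H_4$). If $Q>0$ on $K\setminus\{0\}$, then $w^0$ has almost quadratic growth. In particular, it is a strict smooth local minimizer.

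(iii) Assume ($\mathcal H_2$) and ($\mathcal H_3$). If $w^0$ has almost quadratic growth, then $Q>0$ on $K\setminus\{0\}$.

Thus, under ($\mathcal H_1$)–($\mathcal H_4$), almost quadratic growth is equivalent to strict positivity of $Q$ on $K\setminus\{0\}$.

*Proof.* Existence of the multiplier is Theorem 3.1(ii).

(i) For the admissible processes (3.2), formula (4.2) gives

$$
0\le J(w_\varepsilon)-J(w^0)=\tfrac12\varepsilon^2Q(h+\sigma\hat h)+O(\varepsilon^3).
$$

Divide by $\varepsilon^2$, let $\varepsilon\to0$, and then let $\sigma\to0$.

(ii) It suffices to consider $k\ge k_0$ and $2<p<3$. Take $\ell$ from Lemma 4.2, and choose $m$ so large that

$$
p':=3\Big(1-\frac{\ell+1}m\Big)>p.
$$

For $\|h\|_m\le\rho\le1$, interpolation gives

$$
\|h\|_{\ell+1}^3\le C\|h\|_0^{p'}\le C\rho^{p'-p}\|h\|_k^p. \tag{4.10}
$$

An admissible $w$ has $G(w)=0$ and $\mathcal L(w)=J(w)$. Hence (4.9) and (4.10) give (2.5) for small $\rho$.

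(iii) Suppose that $h\in K\setminus\{0\}$ and $Q(h)\le0$. Let $\Omega_j=[0,1]$, with $\Gamma_j$ finite and nonempty. Analyticity gives an integer $\kappa\ge1$, which may be taken common to all such $j$, with

$$
q_j(s,w^0(s))\le-c\operatorname{dist}(s,\Gamma_j)^\kappa.
$$

Also $a_jh\le C\operatorname{dist}(s,\Gamma_j)$. The sum $q_j(s,w^0)+\varepsilon a_jh$ can be positive only within distance $C\varepsilon^{1/\kappa}$ of $\Gamma_j$. Therefore

$$
q_j(s,w^0)+\varepsilon a_jh\le C\varepsilon^{1+1/\kappa}\quad\text{on }\Omega_j. \tag{4.11}
$$

For the remaining constraints, the left side is nonpositive for small $\varepsilon>0$. If only these occur, take $\kappa=1$.

Choose $0<\beta<1/\kappa$, and apply Lemma 3.1 to $(h,\hat h)$. We obtain solutions of $G=0$ of the form

$$
w_\varepsilon=w^0+\varepsilon h+\varepsilon^{1+\beta}\hat h+O(\varepsilon^2).
$$

Near $\Gamma_j$, the negative term $\varepsilon^{1+\beta}a_j\hat h$ dominates both (4.11) and the remainder. Away from $\Gamma_j$, the constraint is strict. So $w_\varepsilon$ is admissible for small $\varepsilon>0$.

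By (4.2), $J(w_\varepsilon)-J(w^0)\le C\varepsilon^{2+\beta}$. This contradicts (2.5) with $k=0$ and $2<p<2+\beta$. ∎

The result extends beyond quasisingular controls, to constraints that are active throughout a step and carry a nonzero multiplier. For $F_0\subset\mathcal J$, let $(P_0)$ be the problem in which the inequalities with $j\in F_0$ become equations. These are appended to the descriptor system as components $q_j(s,w)$ of $G$.

**Theorem 4.2.** Suppose that $(P_0)$ has a multiplier and satisfies ($\mathcal H_1$), ($\mathcal H_3$) and ($\mathcal H_4$). Suppose that the multiplier acts on the new component with index $j$ as

$$
r\mapsto\int_0^1\mu_jr\,ds+\alpha_jr(0)+\alpha_j'r(1),\qquad \mu_j\ge0,\quad\mu_j\not\equiv0,\quad\alpha_j,\alpha_j'\ge0.
$$

If the second variation of $(P_0)$ is positive on the nonzero elements of its tangent cone, then $w^0$ has almost quadratic growth in $(P)$. The converse holds if $(P_0)$ also satisfies ($\mathcal H_2$).

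*Proof.* Let $w=w^0+h$ be admissible for $(P)$, and put $y_j=q_j(s,w)\le0$ for $j\in F_0$. With $\mathcal L$ and $G$ taken for $(P_0)$,

$$
J(w)\ge\mathcal L(w)+\sum_{j\in F_0}\int_0^1\mu_j|y_j|\,ds,\qquad \|G(w)\|_\ell\le C\sum_{j\in F_0}\|y_j\|_\ell.
$$

If $\|y\|_1=1$, then $|y|\ge\|y\|_0/2$ on an interval of length at least $c\|y\|_0$. The analytic function $\mu_j$ has finitely many zeros, each of finite order. Hence $\int\mu_j|y|\ge c\|y\|_0^N$ for some $N$.

Lemma 2.1 with $\kappa=1$ now gives $\int\mu_j|y_j|\ge c\|y_j\|_\ell^{3/2}$ when $m$ is large and $\|h\|_m$ is small. By Young's inequality,

$$
C\|y_j\|_\ell\|h\|_{\ell+1}\le c\|y_j\|_\ell^{3/2}+C'\|h\|_{\ell+1}^3.
$$

So (4.9) and (4.10) prove (2.5). The converse is Theorem 4.1(iii), because every admissible process of $(P_0)$ is admissible for $(P)$. ∎

**Remark 4.1.** For linear steps, $f_{ww}=0$, and $Q\ge0$ corresponds to inequality (4.4) of [16]. The four conditions in [16, Theorem 4.1] come from varying only one of $u_1,u_2,v_1,v_2$. They therefore miss mixed terms: a problem whose cost reduces to $v_1^2+v_2^2+3v_1v_2$ passes all four at zero, but fails Theorem 4.1(i).

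Part (i) also holds for arbitrary convex sets $U_i,V_i$, on the directions $h\in\mathcal N$ for which $w^0+h$ satisfies these constraints. It suffices to have $\hat h\in\mathcal N$ for which $w^0+\hat h$ takes interior values, and to use the direction $(1-\sigma)h+\sigma\hat h$ in (3.2).

**Remark 4.2.** Let $n\ge2$, and on each step consider

$$
\dot x^j=x^{j+1}\quad(j<n),\qquad 0=x^1-u+N(t,x,u),\qquad f^0=t^{2\kappa}u^2+P(t,x,u).
$$

Here $\kappa\ge0$ is an integer, and $N$ and $P$ are analytic and vanish at $(x,u)=0$ to orders at least two and three. Take zero terminal costs, no parameters or inequalities, and any matching conditions satisfied by $w^0=0$.

The zero functional is a multiplier. On $\mathcal N$ we have $\delta x^j=\delta u^{(j-1)}$, so $Q=2\sum_i\int t^{2\kappa}\delta u_i^2\,dt$ is positive on $\mathcal N\setminus\{0\}$. Theorem 4.1(ii) applies. Yet $Q$ is not coercive in the $L^2$ norm of $\delta x$, and for $N=(x^n)^2$ the index is not constant near $w^0$.

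Smooth neighbourhoods are essential here. Take $N=0$, $\kappa=0$ and $P=-(x^n)^3$. Choose a test function $\chi$ with $\int(\chi^{(n-1)})^3>0$; a tall narrow bump, corrected to have vanishing moments, can serve as $\chi^{(n-1)}$. For an interior time $t_*$ and a large fixed $A$, the controls

$$
u=A\delta^{3(n-1)}\chi\big((t-t_*)/\delta\big)
$$

give $J<0$, while $\|w\|_{2n-3}\to0$ as $\delta\to0$. So $w^0$ is not a weak local minimizer, and $m\ge2n-2$ is necessary.

In the next two remarks, $\chi\ge0$ is a nonzero smooth function supported in $[1,2]$, and $m$ is arbitrary.

**Remark 4.3.** Analyticity cannot be replaced by smoothness in (ii). For $J=\int_0^1(e^{-1/s}u^2-u^3)\,ds$, the second variation at zero is strictly positive. However, $u=\delta^{m+1}\chi(s/\delta)$ tends to zero in $C^m$ and gives $J<0$ for small $\delta$.

**Remark 4.4.** Assumption ($\mathcal H_4$) cannot be omitted from (ii). Consider

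$$
\dot y=z,\quad y(1)=0,\quad u\ge0,\qquad J=\int_0^1\big[(s^2z+y-s^2u)^2-u^3\big]ds.
$$

At zero, ($\mathcal H_1$)–($\mathcal H_3$) hold with the zero multiplier. If $(y,z,u)\in K$ and $Q=0$, then $(e^{-1/s}y)'=e^{-1/s}u$. Integration gives $\int_0^1e^{-1/s}u\,ds=0$, so $u=y=z=0$. Thus $Q>0$ on $K\setminus\{0\}$.

Now take

$$
u=\delta^{2m+3}\chi(s/\delta),\qquad Y(s)=\int_0^se^{1/s-1/\sigma}u(\sigma)\,d\sigma,\qquad y=Y-Y(1),\qquad z=Y'.
$$

We have $Y=0$ on $[0,\delta]$, $|Y|\le\int u$ and $Y'=u-Y/s^2$. Induction gives $\|Y\|_j\le C_j\delta^{2m+3-2j}$, so the process tends to zero in $C^m$. Since $Y(1)=O(e^{-1/(2\delta)})$, we get $J=Y(1)^2-\int u^3<0$ for small $\delta$.

**Remark 4.5.** In (i), assumption ($\mathcal H_2$) cannot be replaced by regularity of the linearized system, even for analytic data. On $[0,2\pi]$, with complex states $z,\zeta$ and a real parameter $v$, consider

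$$
\dot z=\zeta,\qquad 0=z+ie^{-it}v^2(\zeta+i),\qquad J=-v^2.
$$

The linearization at zero is $\dot z=\zeta$, $0=z$, which is regular of index two. The zero functional is a multiplier, and $Q=-2\,\delta v^2$.

For $v\ne0$, every solution satisfies $(ze^{-e^{it}/v^2})'=-ie^{-e^{it}/v^2}$. The mean value property gives

$$
z(2\pi)-z(0)=-2\pi i\,e^{1/v^2}.
$$

Hence zero is the only admissible process with $\sup|z|<\pi$. It is a local minimizer although $Q$ takes negative values.

## 5. Unknown switching point case

Let $\theta=t_1$ now vary in $(t_0,t_2)$. We use the usual change of time (see, for example, [6,16]):

$$
\tau_1(s,\theta)=t_0+s(\theta-t_0),\qquad \tau_2(s,\theta)=\theta+s(t_2-\theta).
$$

Put $\Delta_i=\partial_s\tau_i$ and $\kappa_i=\partial_\theta\tau_i$, so that $\kappa_1=s$ and $\kappa_2=1-s$. In this section a prime on a function of $s$ denotes $d/ds$, and a dot denotes $d/dt$. With $w_i=(x_i,u_i)$, the equations become

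$$
E_ix_i'=\Delta_if_i(\tau_i(s,\theta),w_i),\qquad \theta'=0. \tag{5.1}
$$

The running costs are multiplied by $\Delta_i$. This is again a problem $(P)$, and analytic data remain analytic. Distances between processes are measured in the time $s$.

Let $\vartheta$ be the variation of $\theta$, and let $H_i=\psi_i\cdot f_i-f_i^0$. Formula (4.1) becomes

$$
Q(h)=Q_\partial(h)-\sum_{i=1}^2\int_0^1\Big\{\Delta_i\,D^2H_i[(\kappa_i\vartheta,h_i)]^2+2\kappa_i'\vartheta\,DH_i[(\kappa_i\vartheta,h_i)]\Big\}ds, \tag{5.2}
$$

where $D$ denotes differentiation with respect to $(t,w_i)$.

**Theorem 5.1.** Theorems 3.1, 4.1 and 4.2 hold for an unknown switching point, with their hypotheses imposed on the transformed problem. The form $Q$ in Theorem 4.1 is then (5.2).

The transformed problem satisfies ($\mathcal H_1$) and ($\mathcal H_2$) provided that:

- the problem with $\theta$ frozen satisfies ($\mathcal H_1$) and ($\mathcal H_2$)(c);
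- each step satisfies ($\mathcal H_2$)(a),(b), with a map $\Phi_i(t,w_i)$ of full rank in $w_i$ that is defined, and satisfies (a), also for $t$ slightly outside the step.

*Proof.* The first assertion follows from the reduction to $(P)$. Directions with $\vartheta=0$ give ($\mathcal H_1$) and ($\mathcal H_2$)(c).

Take $\Phi=(\Phi_i(\tau_i(s,\theta),w_i))_{i=1,2}$. The row $\theta'=0$ eliminates the $\theta$-column of $\Xi$, so $\Xi$ has constant rank on $M$. Multiplying a velocity that verifies (a) for step $i$ by $\Delta_i$ gives one for (5.1). This proves (a).

For (b), let $\vartheta$ be an arbitrary smooth function, and put $\tilde h_i=h_i-\dot w_i^0\kappa_i\vartheta$. Let $R_i$ and $\Theta_i=S_iR_i$ be the operators of step $i$ in the original time. Differentiating the state equation along $w_i^0$ shows that the $i$th block of $Rh$ is

$$
(Rh)_i=\Delta_iR_i\tilde h_i+f_i\kappa_i\vartheta'.
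$$

Since $\partial_t\Phi_i=-\Theta_i\dot w_i^0$, the $i$th block of $\Theta h$ is

$$
\Theta_i\tilde h_i=S_i\big[\Delta_i^{-1}\big((Rh)_i-f_i\kappa_i\vartheta'\big)\big].
$$

As $\vartheta'$ is itself a component of $Rh$, this proves (b). ∎

In particular, consider linear time-invariant steps with regular pencils, prescribed dynamic components, and convex inequalities with Slater points. Their solutions extend beyond each step, so Remark 3.1 verifies the hypotheses of Theorem 5.1. Nonnegativity of (5.2) on $K$ is then necessary for optimality of a smooth quasisingular process, whatever the index.

## 6. Conclusions

We have obtained second-order necessary conditions for smooth quasisingular processes of nonlinear step descriptor systems, under a Slater condition and a rank condition that allows any index. For analytic problems satisfying the Slater condition and ($\mathcal H_4$), strict positivity of the same form gives almost quadratic growth in smooth neighbourhoods, without coercivity or an index assumption. When the rank condition also holds, the two properties are equivalent. The switching point may be unknown.

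Some questions remain open. The proof gives no explicit value of $m$. It does not treat nonzero constraint multipliers concentrated at isolated contact points, or reference controls that are merely measurable. It would also be useful to know whether ($\mathcal H_4$) can be removed when all coefficients of the linearized problem are constant.
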